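# Optimal Pfaffian Systems for Fisher–Bingham Distributions of Arbitrary Degree on a $d$-dimensional Sphere

Claude

*Autonomous unpublished manuscript*

*Abstract.* We construct an explicit Pfaffian system for the integral of $e^f$ over a $d$-dimensional sphere, where $f$ is the general polynomial of degree $k\ge2$. Its size is $N=2\sum_{j=0}^d(k-1)^j$. We determine exactly which poles are unavoidable. We also prove that the differential Galois group is $GL_N$, so that no first-order algebraic system, linear or nonlinear, has fewer unknowns. For the Fisher–Bingham distribution ($k=2$) we obtain a closed form which inverts a single matrix of order $d+1$ and has only the unavoidable poles.

## 1 Introduction

Let $d\ge1$ and $k\ge2$ be integers, put $n=d+1$, and let
$$f(t)=\sum_{1\le|\alpha|\le k}\theta_\alpha t^\alpha,\qquad t=(t_1,\dots,t_n)^T .$$
We study the probability distribution $e^{f(t)}|dt|/Z(\theta)$ on the sphere $S^d(r)$ of radius $r>0$, where $|dt|$ is the surface measure and
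$$Z(\theta)=\int_{S^d(r)}e^{f(t)}|dt|. \tag{1}$$
The case $k=2$ is the Fisher–Bingham distribution, and larger $k$ give exponential models in the sense of Beran [2].

Maximum likelihood estimation requires values of $Z$ and its derivatives. The holonomic gradient descent (HGD) of [16] obtains them by integrating a Pfaffian system along a path in the parameter space. Its cost depends on the size of the system and on the work needed to evaluate the coefficients, and the path has to avoid their poles.

For $k=2$, Koyama, Nakayama, Nishiyama and Takayama [13, Theorem 1] derived a Pfaffian system of size $2d+2$ in every dimension. It has a factored form which involves the inverse of a matrix of order $d(d+1)(d+5)/6$. The underlying ideal is holonomic [11] and has rank $2d+2$ [14]. Sei and Kume [18], [15] found explicit systems for a diagonal quadratic part, including systems restricted to strata with repeated eigenvalues. Chen and Tanaka [4] evaluate $Z$ through a one-dimensional integral which is special to $k=2$. For exponents of higher degree, Hayakawa and Takemura [5] treat the half-line, the line and the quadrant. We know of no explicit system for (1) for general $d$ and $k\ge3$. Even for $k=2$, the works above do not determine which poles and how many unknowns the function $Z$ requires.

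In this paper we settle these questions for all $d$ and $k$. Put
$$N=2\sum_{j=0}^d(k-1)^j .$$

1. We give an explicit Pfaffian system of factored form and size $N$ (Theorem 1). Its case $k=2$ is [13, Theorem 1].
2. We show that $Z$ has a Pfaffian system without poles at a given parameter if and only if that parameter lies outside an explicit discriminant. The real parameters outside it form a connected set (Theorem 2).
3. For $k=2$ we give a closed form whose poles are exactly this discriminant. The system of [13] has further poles, which disconnect the real parameter space (Theorem 3).
4. We show that the $N$ unknown functions are algebraically independent, and remain so after any number of auxiliary systems of size at most $N-2$ have been solved (Theorem 4).

The number $N$ is twice the number of eigenvectors of a general symmetric tensor [3]. That it is the holonomic rank could also be deduced from the theorem of Ito and Takeuchi on Fourier transforms [7, Theorem 1.2]. We give a direct proof, since we need an explicit basis. Other borrowed ideas are credited where they are used.

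## 2 Holonomic System for the Normalizing Constant

We fix $r>0$ and regard $Z$ as an entire function of $\theta$. Write $y_i$ for the coefficient of $t_i$ in $f$, and $f_k$ for the homogeneous part of degree $k$. Put
$$q=\sum_{i=1}^n t_i^2,\qquad L_{ij}=t_i\frac{\partial}{\partial t_j}-t_j\frac{\partial}{\partial t_i},\qquad Q=\{t\in\mathbf C^n\mid q=r^2\}.$$
Let $R=\mathbf C[\theta]$ and $K=\mathbf C(\theta)$, and let $R_p$ be the local ring at a parameter $p$.

By a *Pfaffian system of size $s$ for $Z$* we mean relations
$$\partial_{\theta_\alpha}G=A_\alpha G\quad(1\le|\alpha|\le k),\qquad Z=cG, \tag{2}$$
where $G$ is a vector of $s$ meromorphic functions on some ball, and the matrices $A_\alpha$ and the row vector $c$ have entries in $K$. The system is *regular at $p$* if these entries lie in $R_p$. Following [13], a matrix has a *factored form* when it is given as a sum of products of polynomial matrices and their inverses.

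Let $D$ be the ring of differential operators in $\theta$ with polynomial coefficients. For $g\in R[t]$, let $g(\partial)$ be the result of substituting $\partial_i=\partial/\partial y_i$ for $t_i$, with the coefficients on the left. Then $g(\partial)Z=\int ge^f|dt|$. Let $I$ be the left ideal generated by
$$\partial_{\theta_\alpha}-\partial^\alpha\quad(2\le|\alpha|\le k),\qquad q(\partial)-r^2,\qquad (L_{ij}f)(\partial)\quad(i<j). \tag{3}$$
It annihilates $Z$, because $\int L_{ij}(e^f)|dt|=0$ by rotation invariance. For $k=2$ these are the operators of [13] which do not contain $\partial_r$. We put $M=D/I$. The holonomic rank of $I$ is $\dim_K K\otimes_RM$.

For a commutative $\mathbf C$-algebra $A$, an element $h\in A$ and a polynomial $\varphi\in A[t]$ of degree at most $k$, define
$$J(\varphi,h)=(q-r^2)A[t]+\sum_{i<j}\{\,hL_{ij}g+gL_{ij}\varphi\mid g\in A[t]\,\}.$$
This is an $A$-submodule, and in general not an ideal. We write $J=J(f,1)$ for $A=R$.

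**Lemma 1.** *The map $g\mapsto g(\partial)$ induces an isomorphism $R[t]/J\cong M$, under which $\partial_{\theta_\alpha}$ acts by $g\mapsto\partial g/\partial\theta_\alpha+t^\alpha g$.*

*Proof.* The operators $e^{-f}\circ(\partial/\partial\theta_\alpha)\circ e^f$ make $R[t]$ a $D$-module in which $g(\partial)\cdot1=g$. The first family in (3) annihilates $1$, and modulo this family every operator equals some $g(\partial)$. Hence this family generates the annihilator of $1$. Multiplication by $q-r^2$ and the maps $e^{-f}\circ L_{ij}\circ e^f$ are $D$-linear. The sum of their images, which is $J$, is therefore generated over $D$ by their values $q-r^2$ and $L_{ij}f$ at $1$. Q.E.D.

We identify $M$ with $R[t]/J$ and write $\equiv$ for congruence modulo $J$, extending the coefficients to $K$ when necessary. The next lemma is a reduction of Griffiths–Dwork type.

**Lemma 2.** *If a set of monomials spans the $A$-module $A[t]/(q,L_{ij}\varphi_k)$, then it spans $A[t]/J(\varphi,h)$.*

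*Proof.* Write a form $g$ of degree $m$ as $g=g_0+aq+\sum b_{ij}L_{ij}\varphi_k$, where $g_0$ is a combination of the given monomials and every term is homogeneous of degree $m$. Modulo $J(\varphi,h)$, the difference $g-g_0$ equals
$$r^2a-\sum\bigl(hL_{ij}b_{ij}+b_{ij}L_{ij}(\varphi-\varphi_k)\bigr).$$
This has degree less than $m$, and induction applies. Q.E.D.

The following argument by Fourier transform was used for the Fisher integral on the rotation group in [12] and [1].

**Proposition 1.** *The $D$-module $M$ is simple. Hence $I$ is the full annihilator of $Z$, and $M\cong DZ$ is torsion-free over $R$. If the $\theta_\alpha$ with $|\alpha|\ge2$ are specialized to arbitrary complex numbers, the resulting module over the differential operators in $y$ is also simple.*

*Proof.* Put $f_+=f-\sum y_it_i$. The Fourier transform in $y$, followed by conjugation with $e^{f_+}$, is the isomorphism of Weyl algebras
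$$\partial_i\mapsto t_i,\quad y_i\mapsto-\frac{\partial}{\partial t_i}-\frac{\partial f_+}{\partial t_i},\quad \theta_\alpha\mapsto\theta_\alpha,\quad \partial_{\theta_\alpha}\mapsto\partial_{\theta_\alpha}+t^\alpha\qquad(|\alpha|\ge2).$$
It sends the operators (3) to $\partial_{\theta_\alpha}$, $q-r^2$ and $-L_{ij}$. The quotient by these is supported on the product of $Q$ with an affine space, which is smooth and irreducible.

Where $t_n\ne0$, take $t_1,\dots,t_d$ and $q-r^2$ as local coordinates in the $t$-space. The ideal is then generated by the last coordinate and the derivations along all the other variables. The other charts are alike. Kashiwara's theorem [6, Theorem 1.6.1] states that direct image is an equivalence between the $D$-modules on a smooth closed subvariety and the $D$-modules supported on it. By the local description, our module corresponds to a connection of rank one, which is simple. The same proof applies after specialization. Q.E.D.

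Since $t^\gamma=\partial^\gamma\cdot1$, we have the following principle.

$(*)$ An $R_p$-submodule of $M_p$ which contains $1$ and is stable under $\partial_1,\dots,\partial_n$ equals $M_p$.

Let $U$ be the set of $p$ for which $M_p$ is finitely generated over $R_p$, and let $M_{\le m}$ be the image of the polynomials of degree at most $m$ in $t$. By $(*)$, we have $p\in U$ exactly when $(M_{\le m})_p=(M_{\le m+1})_p$ for some $m$. Thus $U$ is Zariski open and $M$ is coherent on $U$. A $D$-module which is coherent over the structure sheaf is locally free [6, Theorem 1.4.10]. Therefore $M$ is a vector bundle with an integrable connection on $U$.

## 3 Pfaffian System for a General Degree

We first show the construction for $d=1$ and $k=3$. Take $F=(1,t_1,t_2,t_1^2,t_1t_2,t_1^3)^T$. The only missing monomial of degree at most two is $t_2^2\equiv r^2-t_1^2$. Write $f_3=\sum_{j=0}^3a_jt_1^{3-j}t_2^j$. The four cubic forms $t_1^3$, $L_{21}f_3$, $qt_1$, $qt_2$ give
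$$\begin{pmatrix}1&0&0&0\\-a_1&3a_0-2a_2&2a_1-3a_3&a_2\\1&0&1&0\\0&1&0&1\end{pmatrix}
\begin{pmatrix}t_1^3\\t_1^2t_2\\t_1t_2^2\\t_2^3\end{pmatrix}\equiv
\begin{pmatrix}t_1^3\\-L_{21}(f-f_3)\\r^2t_1\\r^2t_2\end{pmatrix}.$$
The determinant is $3(a_0-a_2)$, so every cubic monomial is expressed through $F$. In degree four one uses $qt_1^2$, $t_1L_{21}f_3$, $t_2L_{21}f_3$, $qt_1t_2$ and $q^2$.

For general $d$ and $k$, define sets of exponents by
$$\begin{aligned}
B_i&=\{\beta\mid\beta_j\le k-2\ (j<i),\ \ \beta_i\in\{k-1,k\},\ \ \beta_j=0\ (j>i)\}\qquad(1\le i\le d),\\
B_n&=\{\beta\mid\beta_j\le k-2\ (j<n),\ \ \beta_n\in\{0,1\}\}.
\end{aligned}$$
They are disjoint and $|B_i|=2(k-1)^{i-1}$, so their union $B$ has $N$ elements. Put
$$F=(t^\beta)_{\beta\in B},\qquad F(Z)=(\partial^\beta Z)_{\beta\in B}.$$
For $k=2$ we get $F=(1,t_1,\dots,t_n,t_1^2,\dots,t_d^2)^T$, the vector used in [13].

Let $e_i$ denote the unit vectors. Every exponent $\gamma$ is of exactly one of the following two types, as one sees by looking at the first $i\le d$, if any, with $\gamma_i\ge k-1$. In each case we define polynomials $s_\gamma$ and $s'_\gamma$.

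(a) We have $\gamma_i\ge k-1$ and $\gamma_j\ge1$ for some $i<j$. Take the lexicographically least such pair, let $b=t^{\gamma-(k-1)e_i-e_j}$, and put
$$s_\gamma=bL_{ji}f_k,\qquad s'_\gamma=-L_{ji}b-bL_{ji}(f-f_k).$$

(b) We have $\gamma=\beta+2le_i$ for unique $i$, $\beta\in B_i$ and $l\ge0$. Put
$$s_\gamma=q^lt^\beta,\qquad s'_\gamma=r^{2l}t^\beta .$$

In both cases $s_\gamma$ is a form of degree $|\gamma|$ and $s_\gamma\equiv s'_\gamma$. Moreover $s'_\gamma=t^\gamma$ if $\gamma\in B$, and $\deg s'_\gamma<|\gamma|$ otherwise.

Let $u_m$ be the column vector of the monomials of degree $m$. Reading off coefficients gives polynomial matrices $T_m$, $E_m$, $P_{ml}$ with
$$(s_\gamma)_{|\gamma|=m}=T_mu_m,\qquad (s'_\gamma)_{|\gamma|=m}=E_mF+\sum_{l<m}P_{ml}u_l, \tag{4}$$
where $T_m$ is square and $E_m$ accounts for the rows $\gamma\in B$.

**Theorem 1.** *Let $d\ge1$ and $k\ge2$.*

1. *Every $T_m$ is invertible over $K$.*
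2. *Define matrices of factored form by $W_m=T_m^{-1}\bigl(E_m+\sum_{l<m}P_{ml}W_l\bigr)$. Let $H_\alpha$ be the $N\times N$ matrix whose row $\beta$ is the row $\alpha+\beta$ of $W_{|\alpha+\beta|}$. Then*
$$\partial_{\theta_\alpha}F\equiv H_\alpha F,\qquad\text{and hence}\qquad\partial_{\theta_\alpha}F(Z)=H_\alpha F(Z). \tag{5}$$
3. *The entries of $F$ form a basis of $K\otimes_RM$. Thus $I$ has holonomic rank $N$, and the system (5) is integrable.*

Let $\Omega$ be the set of parameters at which $\det T_m\ne0$ for all $m\le d(k-2)+3$. This condition involves only $f_k$. It is invariant under scaling, because each row of $T_m$ is homogeneous in $\theta$.

**Proposition 2.**

1. *For $\theta\in\Omega$, the entries of $F$ span $\mathbf C[t]/(q,L_{ij}f_k)$.*
2. *The module $M$ is free over $\Omega$ with basis $F$.*
3. *There is a ball $V\subset\Omega$ such that, for $\theta\in V$, the function $f|_Q$ has exactly $N$ critical points, all nondegenerate.*

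Theorem 1 and Proposition 2 are proved together in the Appendix, which uses nothing from Sections 4–6.

**Remark 1.** The congruences $s_\gamma\equiv s'_\gamma$ remain valid when $r$ is an indeterminate. Rescaling (1) gives the equation for the direction $r$:
$$r\partial_r\,\partial^\beta Z=\Bigl(d+|\beta|+\sum_\alpha|\alpha|\theta_\alpha\partial_{\theta_\alpha}\Bigr)\partial^\beta Z .$$

## 4 Singular Locus of the Pfaffian Systems

The poles of (5) depend on the choice of $F$. To describe the poles which no choice can remove, define
$$\Delta=\{\theta\mid\text{there is }t\ne0\text{ with }q(t)=0\text{ and }(L_{ij}f_k)(t)=0\text{ for all }i,j\}.$$
In other words, $\theta\in\Delta$ when the gradient of $f_k$ at some isotropic vector $t\neq0$ is a multiple of $t$.

**Theorem 2.**

1. *If $p\notin\Delta$, then $Z$ has a Pfaffian system of size $N$ which is regular at $p$ and whose unknowns are derivatives $\partial^\gamma Z$.*
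2. *If $p\in\Delta$, then no Pfaffian system for $Z$, of any size, is regular at $p$. This holds even if (2) is required only for the directions $y_1,\dots,y_n$.*
3. *The real points of $\Delta$ have codimension at least two in the real parameter space. Hence their complement is connected.*

*Proof.* We begin with the geometry of $\Delta$. Let $Q_\infty\subset\mathbf P^d$ be the quadric $q=0$, of dimension $d-1$. The real group $O(n)$ acts transitively on it, since the real and imaginary parts of an isotropic vector are orthogonal and have equal length. At $t=(1,\sqrt{-1},0,\dots,0)$, Euler's identity shows that the conditions $L_{ij}f_k=0$ are equivalent to
$$f_k(t)=0,\qquad\frac{\partial f_k}{\partial t_j}(t)=0\quad(3\le j\le n).$$
These $d$ linear functionals map the real forms of degree $k$ onto $\mathbf C^d$. This is seen from the monomials $t_1^k$, $t_1^{k-1}t_2$, $t_1^{k-1}t_j$ and $t_1^{k-2}t_2t_j$. Each point of $Q_\infty$ thus imposes $2d$ real conditions on a real parameter, while $Q_\infty$ has real dimension $2d-2$. This proves 3.

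Over $\mathbf C$, the same computation shows that $\Delta$ is the projection of a vector bundle over $Q_\infty$ whose fibers have codimension $d$. So $\Delta$ is a proper closed subset. It is irreducible for $d\ge2$, and for $d=1$ it consists of two hyperplanes exchanged by a reflection.

Let $\Sigma$ be the complement of $U$. We claim that $\Sigma=\Delta$.

Let $p\notin\Delta$. By the Nullstellensatz, the ideal $(q,L_{ij}f_k)$ at $p$ contains all forms of some degree $m$. This amounts to the nonvanishing of a minor at $p$, so it also holds over $R_p$. By Lemma 2, the monomials of degree less than $m$ generate $M_p$. Thus $\Sigma\subset\Delta$.

Suppose that $\Sigma\ne\Delta$. The set $\Sigma$ is closed. It is also $O(n)$-stable, because the simultaneous action on $\theta$ and $t$ preserves $J$. Hence it contains no component of $\Delta$, and it has codimension at least two.

Choose $m$ with $M_{\le m}=M$ on $U$. Choose a basis $\ell_1,\dots,\ell_N$ of the dual space of $K\otimes M$, and clear denominators so that $\ell_i(M_{\le m})\subset R$. For every $g\in M$, the rational function $\ell_i(g)$ is regular outside $\Sigma$, so it is a polynomial. Since $M$ is torsion-free, it embeds in $R^N$ and is finitely generated.

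Then $M$ is a vector bundle of rank $N$ on the whole parameter space. Its fiber at $\theta=0$ is
$$\mathbf C[t]\Big/\Bigl((q-r^2)\mathbf C[t]+\sum L_{ij}\mathbf C[t]\Bigr).$$
Complete reducibility for $SO(n)$ gives $\mathbf C[t]=\mathbf C[q]+\sum L_{ij}\mathbf C[t]$, so this fiber has dimension at most one. As $N\ge4$, we have a contradiction, and the claim follows.

If $p\notin\Delta$, then $M_p$ is free of rank $N$ and is generated by monomials. By Nakayama's lemma, $N$ monomials $t^\gamma$ form a basis. Expanding $1$ and the $\partial_{\theta_\alpha}t^\gamma$ in this basis proves 1.

Finally, suppose that a system for the directions $y_i$ is regular at $p$. The $R_p$-module generated by the entries of $G$ contains $Z$ and is stable under $\partial_1,\dots,\partial_n$. Hence it contains $\{g(\partial)Z\mid g\in R_p[t]\}$, which is isomorphic to $M_p$ by Proposition 1. Since $R_p$ is Noetherian, $M_p$ is finitely generated, so $p\notin\Delta$. This proves 2. Q.E.D.

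**Remark 2.** Any two real parameters outside $\Delta$ can therefore be joined by a real path along which the HGD integrates only regular systems of size $N$, with finitely many changes of basis. Part 2 is consistent with the degenerate systems of [15] and [18], since those concern the restriction of $Z$ to a stratum.

## 5 Closed Form for the Fisher–Bingham Distribution

For $k=2$, no change of basis is needed. Write
$$f=\sum_{i\le j}x_{ij}t_it_j+y^Tt=t^TXt+y^Tt$$
with $X$ symmetric. Let $\chi(u)=\det(u-X)=\sum_jc_ju^j$, where $c_j=0$ for $j>n$. Put
$$\delta=\det\chi'(X),\qquad\rho=\det\bigl((X^l)_{ii}\bigr)_{1\le i\le n,\ 0\le l\le d}.$$
Up to sign, $\delta$ is the discriminant of $\chi$.

We have $\Delta=\{\delta=0\}$. Indeed, $\Delta$ is the set where $X$ has an isotropic eigenvector. If all eigenvalues are simple, the eigenvectors form an orthogonal basis for $q$, so none is isotropic. If $\lambda$ is a multiple eigenvalue, there are two cases. Either the eigenspace has dimension at least two and so contains an isotropic vector, or some eigenvector has the form $v=(X-\lambda)v'$, and then $v^Tv=0$.

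Define
$$S=tt^T,\qquad w_l=t^TX^lt,\qquad\widehat F=(1,t_1,\dots,t_n,w_1,\dots,w_d)^T .$$
The entries of $\partial_i\widehat F=t_i\widehat F$ are entries of $t$, of $S$, and of the vectors $w_lt$. We have $w_0\equiv r^2$ and $w_0t\equiv r^2t$.

**Theorem 3.**

1. *The following relations hold for every $l\ge0$:*
$$\chi'(X)\,S\equiv\sum_{a,b\ge0}\Bigl(c_{a+b+1}\,w_bX^a+\frac{a+1}{2}\,c_{a+b+2}\,X^a(ty^T-yt^T)X^b\Bigr), \tag{6}$$
$$w_{l+1}t\equiv X(w_lt)+\frac12\Bigl(w_ly-SX^ly+X^lt-\operatorname{tr}(X^l)\,t\Bigr). \tag{7}$$
2. *They give a Pfaffian system $\partial_i\widehat F\equiv\widehat H_i\widehat F$, $\partial_{x_{ij}}\widehat F\equiv\widehat H_{ij}\widehat F$ of size $2d+2$, in which the only inverse is $\chi'(X)^{-1}$. The matrices $\delta\widehat H_i$ and $\delta^2\widehat H_{ij}$ are polynomial, and the set of poles is exactly $\Delta$.*
3. *The set of poles of the system $\partial_iF\equiv H_iF$ $(1\le i\le n)$ of [13, Theorem 1] is exactly $\Delta\cup\{\rho=0\}$. Its complement in the real parameter space is disconnected.*

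*Proof of 1.* The matrix $(L_{ij}f)$ equals $2(SX-XS)+ty^T-yt^T$. Hence
$$XS-SX\equiv\tfrac12(ty^T-yt^T). \tag{8}$$
Put $\psi(u,v)=(\chi(u)-\chi(v))/(u-v)=\sum c_{a+b+1}u^av^b$. Differentiation gives
$$\chi'(u)=\psi(u,v)+(u-v)\sum(a+1)c_{a+b+2}u^av^b .$$
Let $u$ and $v$ act on $S$ as left and right multiplication by $X$. By (8), the second term gives the second sum in (6). For the first term we use the identity
$$\sum c_{a+b+1}X^aSX^b=\sum c_{a+b+1}\operatorname{tr}(X^bS)X^a .$$
It is polynomial in $X$, so we may assume that $X$ has simple eigenvalues $\lambda_i$, with spectral projections $\Pi_i$ of rank one. We have $\psi(\lambda_i,\lambda_j)=0$ for $i\ne j$, and $\Pi_iS\Pi_i=\operatorname{tr}(\Pi_iS)\Pi_i$. Both sides therefore equal $\sum_i\chi'(\lambda_i)\operatorname{tr}(\Pi_iS)\Pi_i$. Since $\operatorname{tr}(X^bS)=w_b$, we obtain (6).

Next put $g=X^lt$. The element $\sum_j(L_{ij}g_j+g_jL_{ij}f)$ of $J$ is the $i$-th entry of
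$$\operatorname{tr}(X^l)\,t-X^lt+2w_{l+1}t+SX^ly-w_l(2Xt+y).$$
This gives (7).

*Proof of 2.* Only $b\le d$ occurs in (6), so (6) expresses $S$ through $\widehat F$. Substitution in (7) then expresses $w_1t,\dots,w_dt$ in turn, with no further division. This gives $\widehat H_i$. By Lemma 1,
$$\partial_{x_{ij}}\widehat F\equiv\frac{\partial\widehat F}{\partial x_{ij}}+\Bigl(\frac{\partial\widehat H_i}{\partial y_j}+\widehat H_i\widehat H_j\Bigr)\widehat F ,$$
where the first term is the coefficientwise derivative. Its entries are quadratic forms in $t$, which (6) reduces. This gives $\widehat H_{ij}$. There is no pole outside $\Delta$, and every point of $\Delta$ is a pole by Theorem 2.

*Proof of 3.* The matrices $H_i$ are unique, since $F$ is a basis over $K$. By $(*)$, they are all regular at $p$ if and only if $F$ generates $M_p$. This fails for $p\in\Delta$.

Let $p\notin\Delta$. By Nakayama's lemma we must decide whether $F$ is a basis of the fiber of $M$ at $p$. By 2 and $(*)$, $\widehat F$ is such a basis. So the quotient of the fiber by the span of $t_1,\dots,t_n$ has the basis $w_0,\dots,w_d$. In this quotient, (8) says that $S$ commutes with $X$. As $X$ has simple eigenvalues, $S=\sum_{l=0}^dv_lX^l$ for some elements $v_l$ of the quotient. They form a basis, because $w_b=\operatorname{tr}(X^bS)$.

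Now $1,t_1^2,\dots,t_d^2$ have the same span as $t_1^2,\dots,t_n^2$, and $t_i^2=\sum_l(X^l)_{ii}v_l$. Thus $F$ is a basis exactly when $\rho\ne0$.

For diagonal $X$, the polynomial $\rho$ is the Vandermonde determinant. It therefore takes both signs on the real points outside $\Delta$, and the last assertion follows. Q.E.D.

**Example 1.** For $d=1$, relation (6) reads
$$(2X-\operatorname{tr}X)\,S\equiv w_1+r^2(X-\operatorname{tr}X)+\tfrac12(ty^T-yt^T),$$
where scalars stand for multiples of the identity. Here $\delta=-(x_{11}-x_{22})^2-x_{12}^2$ and $\rho=x_{22}-x_{11}$. The new system has real poles only where $X$ is scalar, whereas the system for $F$ has poles on the whole hyperplane $x_{11}=x_{22}$.

For $d=7$, the largest dimension computed in [13], the largest matrix to be inverted has order $8$ instead of $112$.

## 6 Lower Bound for the Number of Unknowns

By Proposition 1 and Theorem 1, every system (2) has size at least $N$. One might still hope to use fewer unknowns by allowing nonlinear equations, or by solving several small systems one after another. We now show that neither is possible.

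In this section a *differential field* is a field of meromorphic functions on a fixed ball which contains $K$ and is stable under all $\partial_{\theta_\alpha}$.

**Theorem 4.**

1. *The differential Galois group of (5) over $K$ is $GL_N(\mathbf C)$.*
2. *Let $K=K_0\subset K_1\subset\dots\subset K_m$, $m\ge0$, be differential fields, each of transcendence degree at most $N-2$ over the preceding one. Then the $N$ entries of $F(Z)$ are algebraically independent over $K_m$.*
3. *Let $K_m$ be as in 2. Suppose that $G_1,\dots,G_s$ are meromorphic functions such that $Z$ and all first derivatives of the $G_i$ are algebraic over $K_m(G_1,\dots,G_s)$. Then $s\ge N$.*

We use three standard facts.

**(G1)** Let $Y$ be a fundamental matrix of an integrable system over a differential field $K'$. The Galois group $\mathcal G'$ is a closed subgroup of $GL_N$, of dimension $\operatorname{trdeg}_{K'}K'(Y)$. For a constant vector $v$ we have $\operatorname{trdeg}_{K'}K'(Yv)=\dim\mathcal G'v$. Enlarging $K'$ replaces $\mathcal G'$ by a closed subgroup. See [17, Chapter 1 and Appendix D].

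**(G2)** The Galois group of an integrable connection on a smooth connected complex variety acts on the fiber at a base point, and its invariant subspaces correspond to subconnections. Its group of components is a quotient of the fundamental group. Restriction to a smooth connected subvariety through the base point gives a closed subgroup. See [8, §1].

**(G3)** Let $A(h)$ be a polynomial matrix such that $A(0)$ has distinct eigenvalues $\lambda_1,\dots,\lambda_N$. In a suitable basis, the Galois group of $Y'(\tau)=A(1/\tau)Y(\tau)$ contains the exponential torus. This consists of the matrices $\operatorname{diag}(\sigma(\lambda_1),\dots,\sigma(\lambda_N))$ for all homomorphisms $\sigma:\sum\mathbf Z\lambda_a\to\mathbf C^*$. See [17, §3.2].

The idea of obtaining a large group from distinct differences of critical values is due to Katz in one variable [9, Chapter 7]; see also [10]. The use of Galois groups to exclude towers of smaller equations goes back to work such as [19].

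*Proof of 1.* Let $\mathcal G$ be the Galois group of $M$ on $U$, and let $\mathfrak g$ be its Lie algebra.

*The base point.* Let $t^{(1)},\dots,t^{(N)}$ be the critical points in Proposition 2. They are holomorphic functions of $\theta\in V$. The critical values $\lambda_a=f(t^{(a)})$ satisfy $\partial\lambda_a/\partial\theta_\alpha=(t^{(a)})^\alpha$, so they are distinct functions.

Suppose that $\lambda_a-\lambda_b=\lambda_{a'}-\lambda_{b'}$ identically, with $a\ne b$. The derivatives with $|\alpha|=1$ give
$$u:=t^{(a)}-t^{(b)}=t^{(a')}-t^{(b')}\ne0 .$$
Put $v=t^{(a)}+t^{(b)}-t^{(a')}-t^{(b')}$. The derivatives with $|\alpha|=2$ give $uv^T+vu^T=0$. Hence $v=0$ and $(a,b)=(a',b')$. We can therefore choose $\theta^0\in V$ at which the differences $\lambda_a-\lambda_b$, $a\ne b$, are nonzero and pairwise distinct. Let $f^0$ be the corresponding polynomial. We restrict $M$ to three subvarieties through $\theta^0$.

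*The ray.* On $\{\tau\theta^0\mid\tau\ne0\}\subset\Omega$, the derivation in $\tau$ sends $F$ to $f^0F$. Proposition 2 and Lemma 2 over $\mathbf C[h]$ give a polynomial matrix $A(h)$ such that $f^0F-A(h)F$ has entries in $J(f^0,h)$. Since $J(\tau f^0,1)=J(f^0,1/\tau)$, the restricted system is $Y'=A(1/\tau)Y$.

Setting $h=0$ and evaluating at $t^{(a)}$ shows that $F(t^{(a)})$ is an eigenvector of $A(0)$ with eigenvalue $\lambda_a$. By (G2) and (G3), $\mathcal G$ contains a diagonal torus which acts on the matrix units $E_{ab}$, $a\ne b$, by distinct nontrivial characters. So $\mathfrak g$ is spanned by diagonal matrices and some of the $E_{ab}$.

*The $y$-space.* Let only $y$ vary. This affine space lies in $\Omega$, and the restricted connection is irreducible by Proposition 1. Its Galois group is connected by (G2). Hence $\mathfrak g$ acts irreducibly.

Fix $b$. The span of $e_b$ and of all $e_a$ with $E_{ab}\in\mathfrak g$ is $\mathfrak g$-stable, because $[E_{ca},E_{ab}]=E_{cb}$ for $c\ne b$. It must be the whole space. Thus $\mathfrak g$ contains every $E_{ab}$ with $a\neq b$, and $\mathcal G\supset SL_N$.

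*The line $f^0+zq$.* This line avoids $\Delta$, so it lies in $U$. Along it $J$ is constant, since $L_{ij}q=0$, and the connection is $\partial/\partial z+r^2$. Its Galois group consists of all nonzero scalars. Hence $\mathcal G=GL_N$.

*Proof of 2.* After shrinking the ball, complete $F(Z)$ to a fundamental matrix $Y$ of (5). Let $\mathcal G_j$ be the Galois group over $K_j$. By (G1), $\mathcal G_{j+1}$ has codimension at most $N-2$ in $\mathcal G_j$.

A proper closed subgroup $\mathcal H$ of $SL_N$ has codimension at least $N-1$. Indeed, the action on $SL_N/\mathcal H$ has finite kernel, so the maximal torus has an orbit of dimension $N-1$. Applying this to $\mathcal G_{j+1}\cap SL_N$, we obtain $\mathcal G_j\supset SL_N$ for all $j$ by induction. The orbit of $e_1$ under $\mathcal G_m$ thus has dimension $N$, and (G1) gives the assertion.

*Proof of 3.* The meromorphic functions algebraic over $K_m(G_1,\dots,G_s)$ form a differential field of transcendence degree at most $s$ over $K_m$. It contains $Z$, and hence the entries of $F(Z)$. Now apply 2. Q.E.D.

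**Remark 3.** The bound $N-2$ is sharp, because the ratios $\partial^\beta Z/Z$, $\beta\in B$, generate a differential field of transcendence degree $N-1$. Since $N-2\ge2$, the field $K_m$ may contain any finite expression in algebraic functions, exponentials, logarithms and Bessel functions. Adjoining such functions never lowers the number of unknowns.

## 7 Conclusion and Open Problems

For every degree $k\ge2$ and every dimension, the normalizing constant has an explicit Pfaffian system of size $N$. This size is optimal, and $\Delta$ is exactly the set of unavoidable poles. For the Fisher–Bingham distribution, the single system (6), (7) attains both optima. Two problems remain.

1. For $k\ge3$, Theorem 2 gives regular systems of size $N$ locally. We do not know whether one such system can be regular on the whole complement of $\Delta$.
2. Our results are algebraic, and we have not tested the systems in floating point arithmetic. Their conditioning, particularly near $\Delta$ and for large parameters, remains to be studied.

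## A Proof of Theorem 1 and Proposition 2

We use the special polynomials $f^\varepsilon=\frac1k\sum_{i=1}^n\varepsilon^it_i^k$.

**Lemma 3.** *For each $m$, the matrix $T_m$ is invertible at $f^\varepsilon$ for all sufficiently small $\varepsilon>0$.*

*Proof.* For $i<j$ we have $L_{ji}f^\varepsilon=\varepsilon^it_i^{k-1}t_j-\varepsilon^jt_j^{k-1}t_i$. Hence $\varepsilon^{-i}s_\gamma\to t^\gamma$ as $\varepsilon\to0$ for $\gamma$ of type (a). It suffices to show that these monomials, together with the $s_\gamma$ of type (b), span the forms of degree $m$.

Let $\gamma=\beta+2le_i$ be of type (b). Then $s_\gamma=q^lt^\beta$ is $t^\gamma$ plus a combination of monomials $t^{\beta+2\nu}$ with $|\nu|=l$ and $\nu\ne le_i$. If $\nu_j>0$ for some $j>i$, then $i\le d$ and $\beta_i\ge k-1$, so $\beta+2\nu$ is of type (a). Otherwise $\nu_j>0$ for some $j<i$, and $\beta+2\nu$ is lexicographically larger than $\gamma$. Descending induction in the lexicographic order completes the proof. Q.E.D.

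Fix $\varepsilon$ with $f^\varepsilon\in\Omega$, and let $R_\Omega$ be the coordinate ring of $\Omega$.

**Lemma 4.** *The entries of $F$ span $R_\Omega[t]/(q,L_{ij}f_k)$, and this quotient vanishes in degrees at least $d(k-2)+3$.*

*Proof.* In each degree $m\le d(k-2)+3$, the $s_\gamma$ form a basis over $R_\Omega$ of the forms of degree $m$. Each $s_\gamma$ is an entry of $F$ or lies in the ideal. The entries of $F$ have degree at most $d(k-2)+2$. So the ideal contains all forms of degree $d(k-2)+3$, and hence all forms of higher degree. Q.E.D.

**Lemma 5.** *The function $f^\varepsilon|_Q$ has exactly $N$ critical points $t^{(a)}$. They are nondegenerate, and the vectors $F(t^{(a)})$ are linearly independent.*

*Proof.* The $L_{ij}$ span the tangent spaces of $Q$, so the critical scheme has the coordinate ring $\mathbf C[t]/J(f^\varepsilon,0)$. By Lemmas 4 and 2, this ring is spanned by the $N$ entries of $F$.

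All $L_{ij}f^\varepsilon$ vanish on the line through $t\ne0$ if $\varepsilon^it_i^{k-2}$ has the same value for all $i$ in the support of $t$. For $k\ge3$, each support of size $s$ gives $(k-2)^{s-1}$ such lines. Their total number is
$$\sum_{s=1}^n\binom ns(k-2)^{s-1}=\frac{(k-1)^n-1}{k-2}=\frac N2 .$$
For $k=2$ we take the $n=N/2$ coordinate axes. By Lemma 4, none of these lines is isotropic, so each meets $Q$ in two points.

We have found $N$ distinct critical points. Hence evaluation at these points is an isomorphism of the ring onto $\mathbf C^N$. The critical scheme is therefore reduced, and $F$ is a basis of the ring. Q.E.D.

The last lemma is the usual argument for the freeness of a Brieskorn lattice.

**Lemma 6.** *The entries of $F$ are linearly independent in $\mathbf C(h)[t]/J(f^\varepsilon,h)$.*

*Proof.* Write $\varphi=f^\varepsilon$, and let $\mathbf d$ be the exterior derivative on the algebraic differential forms of $Q$. The operator $\mathbf d_h=h\mathbf d+\mathbf d\varphi\wedge$ has square zero. Let $\omega$ be the $SO(n)$-invariant volume form on $Q$, which vanishes nowhere. By its invariance,
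$$(hL_{ij}g+gL_{ij}\varphi)\,\omega=\mathbf d_h(g\,\iota_{L_{ij}}\omega).$$
After clearing denominators, a linear relation therefore gives
$$\Bigl(\sum_{\beta\in B}a_\beta(h)t^\beta\Bigr)\omega=\mathbf d_h\eta(h), \tag{9}$$
where $a_\beta\in\mathbf C[h]$ and $\eta$ is a $(d-1)$-form depending polynomially on $h$.

Set $h=0$. The right side vanishes at the critical points, so all $a_\beta(0)$ vanish by Lemma 5. Hence $\mathbf d\varphi\wedge\eta(0)=0$. The variety $Q$ is smooth and affine, and $\mathbf d\varphi$ has finitely many zeros. So the Koszul complex of $\mathbf d\varphi\wedge$ is exact in degrees below $d$. Thus $\eta(0)=\mathbf d\varphi\wedge\xi$ for some $\xi$, with $\xi=0$ if $d=1$.

Now (9) holds again with $a_\beta/h$ and $(\eta-\mathbf d_h\xi)/h$ in place of $a_\beta$ and $\eta$. Repeating the argument, we see that each $a_\beta$ is divisible by every power of $h$, so it is zero. Q.E.D.

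*Proof of Proposition 2.* Part 1 follows from Lemma 4. By Lemmas 4 and 2, $F$ generates $M$ over $\Omega$. Thus $\Omega\subset U$, and $M$ is a vector bundle of rank at most $N$ there.

Since $\Omega$ is invariant under scaling, $f^\varepsilon/h$ is a $\mathbf C(h)$-valued point of $\Omega$. The fiber of $M$ at this point is $\mathbf C(h)[t]/J(f^\varepsilon,h)$, which has dimension $N$ by Lemma 6. Hence the rank is $N$, and the $N$ generators form a basis. This proves 2.

The $N$ nondegenerate critical points of Lemma 5 persist near $f^\varepsilon$ by the implicit function theorem. There are no others, by part 1 and Lemma 2 with $h=0$. This proves 3. Q.E.D.

*Proof of Theorem 1.* Part 1 follows from Lemma 3. From $s_\gamma\equiv s'_\gamma$ and (4), induction on $m$ gives $u_m\equiv W_mF$. By Lemma 1 we have $\partial_{\theta_\alpha}t^\beta=t^{\alpha+\beta}$ in $M$, which proves 2. Proposition 2 shows that $F$ is a basis. Integrability follows because the $\partial_{\theta_\alpha}$ commute on $M$. Q.E.D.
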